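# A SHARP RANK THRESHOLD FOR OPTIMALITY SYSTEM POD WITH SMALL CONTROL COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimality system proper orthogonal decomposition (OS-POD) the Galerkin basis is generated by the control that is being optimized. We show that the minimization can exploit this dependence. Consider quadratic tracking for the one-dimensional heat equation with a Neumann control whose cost $\beta$ tends to zero. For POD in the energy norm there is a sharp threshold at $\frac{2}{3\pi^2}\ln^2(1/\beta)$ modes. Above it, OS-POD is asymptotically exact for all data. Below it, on an open set of data, OS-POD underestimates the optimal cost and all its global solutions are suboptimal by a fixed amount. For POD in $L^2$ the worst-case threshold has the same order. For linear selfadjoint parabolic equations with one control shape function in the energy space, every rank tending to infinity suffices. For POD in the energy norm this regularity is also necessary.

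**Mathematics Subject Classification.** 35K20, 41A20, 49M41, 65M60.

*Keywords and phrases.* Optimal control, proper orthogonal decomposition, cheap control, lower bounds.

## 1. INTRODUCTION

We ask how many basis functions OS-POD needs for problems of the form

$$\min J(y,u)=\frac12\int_0^T\|y-z\|_H^2\,dt+\frac\beta2\int_0^Tu^2\,dt\quad\text{s.t.}\quad y'+\mathcal Ay=bu,\quad y(0)=y_0.\tag{P}$$

Here $V\subset H\subset V^*$ is a Gelfand triple, $\mathcal A$ is symmetric and coercive, $b\in V^*$, and $u$ is scalar.

A POD basis computed at a reference control may describe the optimal state badly. Kunisch and Volkwein [9] therefore made the computation of the basis a constraint. Let $y[u]$ be the state and $y^W[u]$ its Galerkin approximation in a space $W$. Their problem is

$$\min J(y^W[u],u)\quad\text{s.t.}\quad W\text{ is spanned by }\ell\text{ leading POD modes of }y[u].\tag{P$^\ell$}$$

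The modes are taken in $X=H$ or in $X=V$.

This formulation rewards every control that makes the reduced model err towards the target. We show that this can defeat the method when the control is cheap. With $\Lambda=\ln(1/\beta)$ and $\beta\to0$, the results are as follows.

* If $b\in V$, OS-POD is asymptotically exact however slowly $\ell\to\infty$. For $X=V$ this fails for every $b\notin V$.
* For the heat equation on an interval with Neumann control and $X=V$, the rank required in the worst case is $(\frac2{3\pi^2}+o(1))\Lambda^2$. With fewer modes the computed control can be worse than no control.
* For the same equation and $X=H$, the required rank lies between $\Lambda^2/(62\pi)^2$ and $9\Lambda^2$. Failure can occur while the neglected fraction of the POD eigenvalues decays like a power of $\beta$.

For linear equations, hypothesis (H1) of [9] forces $b\in V$, whereas the experiments in [9] use boundary controls. For $X=V$, the regularity $b\in V$ thus marks exactly how far the method remains robust in $\beta$. The obstruction comes from the coupling in $(\mathrm P^\ell)$: for convergent Galerkin spaces that do not depend on $u$, the optimal values converge with no condition linking dimension and $\beta$.

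Both lower bounds add oscillations of vanishing cost to a given control. For $X=V$ the resulting boundary layers displace the relevant modes from the basis. For $X=H$ the relevant modes remain, but one combination of them acquires a large gradient and is damped out of the reduced model.

The closest earlier result is due to Kunisch and Müller [8]. They prove convergence of POD uniformly in the forcing and deduce convergence, as $\ell\to\infty$, for control problems with automatically updated bases. Error estimates for POD in linear-quadratic control are given in [7, 15], and OS-POD is combined with a posteriori estimates in [6, 16]. Other basis updates go back to [1, 2], and [3] is a survey. We know of no earlier lower bound for the rank of OS-POD, nor of an analysis of its dependence on $\beta$.

Several of our tools are classical. The energy argument in Proposition 2.1 is from [13]. The rational approximation uses the products of Newman [10], the skeleton formula for the Cauchy kernel [5, 11], and tapered poles as in [14].

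Our results concern global minimizers and near-minimizers. They make no assertion about a few gradient steps for $(\mathrm P^\ell)$, or about nonlinear equations. For $X=H$ the example uses a special initial state, and the sharp constant remains open.

Section 2 states the theorems, Section 3 constructs the examples, and the remaining proofs are in the Appendix.

## 2. CONSISTENCY FOR SMALL CONTROL COST AND RANK THRESHOLDS

We assume throughout that

* $T>0$, and $V\subset H$ are infinite-dimensional real separable Hilbert spaces with dense compact embedding and $\|\cdot\|_H\le\|\cdot\|_V$;
* $\langle\mathcal A\varphi,\psi\rangle=\langle\varphi,\psi\rangle_V$, with eigenvalues $1\le\mu_1\le\mu_2\le\dots$, and $E_m$ is the projection onto the first $m$ eigenvectors;
* $b\in V^*\setminus\{0\}$, and the *data* $(y_0,z)\in H\times L^2(H)$ do not depend on $\beta$.

We write $L^2(Y)=L^2(0,T;Y)$. A norm without subscript is that of $L^2(H)$ or $L^2(0,T)$. For a finite-dimensional space $W\subset V$, the $W$-valued function $y^W=y^W[u]$ solves

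$$\frac d{dt}\langle y^W,\varphi\rangle_H+\langle y^W,\varphi\rangle_V=u\langle b,\varphi\rangle,\qquad\langle y^W(0)-y_0,\varphi\rangle_H=0\qquad(\varphi\in W).\tag{2.1}$$

The choice $W=V$ gives $y[u]$. Put $\mathcal S^Wu=y^W[u]-y^W[0]$ and $\mathcal S=\mathcal S^V$, and note that $\|y^W[0]\|\le\|y_0\|_H$. Let $Q_W$ be the $V$-orthogonal projection onto $W$.

Let $\mathcal Z$ be the closure in $L^2(H)$ of the range of $\mathcal S$. As $\beta\to0$, the optimal value $j(\beta)$ of (P) tends to
$$j_0=\tfrac12\operatorname{dist}(z,y[0]+\mathcal Z)^2.$$

**Proposition 2.1.** *Let $W,W_n,W_\beta$ be finite-dimensional subspaces of $V$.*

(a) $\|y[u]-y^W[u]\|\le\|(I-Q_W)y[u]\|$.

(b) *If $Q_{W_n}\to Q_W$ strongly, then $y^{W_n}[u]\to y^W[u]$ in $L^2(H)$.*

(c) *If $Q_{W_\beta}\to I$ strongly as $\beta\to0$, then $\min_uJ(y^{W_\beta}[u],u)\to j_0$.*

*Proof.* With $T_W=Q_W\mathcal A^{-1}$, equation (2.1) reads $T_W(y^W)'+y^W=T_Wbu$. If $T_We'+e=f$, the identity $\langle T_We',e\rangle_H=\frac12\frac d{dt}\|T_We\|_V^2$ gives
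$$\|e\|^2\le\|f\|^2+\|T_We(0)\|_V^2.$$
For (a) take $e=y^W-y$, so that $f=(Q_W-I)y$ and $T_We(0)=0$.

For (b) apply the estimate on $W_n$ to $e=y^{W_n}-y^W$. Then $f=(T_{W_n}-T_W)(bu-(y^W)')\to0$, and $T_{W_n}e(0)=T_{W_n}(y_0-y^W(0))\to0$.

In (c) the upper limit is at most $j_0$ by (a). For $\varphi\in D(\mathcal A)$ and $U(t)=\int_0^tu$ we have

$$\langle y^W(t)-y_0,Q_W\varphi\rangle_H+\int_0^t\langle y^W,\mathcal A\varphi\rangle_H=U(t)\langle b,Q_W\varphi\rangle.\tag{2.2}$$

The optimal reduced states are bounded in $L^2(H)$. Choosing $\langle b,\varphi\rangle\ne0$ shows that the corresponding $U$ are bounded in $L^2(0,T)$. Any weak limit $(y,U)$ satisfies (2.2) with $W=V$.

Extend $y-y[0]$ and $U$ by zero to $t<0$, and let $\varrho$ be a mollifier supported in $t>0$. Then $\varrho*(y-y[0])=\mathcal S(\varrho'*U)$. Hence $y\in y[0]+\mathcal Z$, and weak lower semicontinuity proves (c). $\square$

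The *snapshot operator* of $y\in L^2(X)$ is $\mathcal Y:L^2(0,T)\to X$, $\mathcal Y\phi=\int_0^T\phi y\,dt$. For $y=y[u]$, let $\lambda_1[u]\ge\lambda_2[u]\ge\dots$ be the eigenvalues of $\mathcal R=\mathcal Y\mathcal Y^*$. A pair $(u,W)$ is *feasible* if $W$ is spanned by orthonormal eigenvectors for those of $\lambda_1[u],\dots,\lambda_\ell[u]$ that are positive. Let $j^\ell(\beta)$ be the infimum in $(\mathrm P^\ell)$.

From now on $\ell=\ell(\beta)\ge1$. Limits refer to $\beta\to0$, and bounds on $\ell$ are required only for small $\beta$. An *asymptotic solution* is a family of feasible pairs with
$$J(y^{W_\beta}[u_\beta],u_\beta)-j^\ell(\beta)\to0.$$
Such families always exist, and they include every family of global minimizers.

We call OS-POD *consistent* if
$$j^\ell(\beta)\to j_0\quad\text{and}\quad J(y[u_\beta],u_\beta)\to j_0\ \text{ for every asymptotic solution.}$$
We say that it *breaks down* if
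$$\limsup j^\ell(\beta)<j_0\quad\text{and}\quad\liminf J(y[u_\beta],u_\beta)>j_0\ \text{ for every asymptotic solution.}$$

**Theorem 2.2.** (i) *Let $b\in V$ and $X\in\{H,V\}$. If $\ell\to\infty$, then OS-POD is consistent for all data.*

(ii) *Let $b\notin V$ and $X=V$. There is a function $\ell_0(\beta)\to\infty$ with the following property. If $\ell\le\ell_0$, $z=0$ and $y_0\notin\mathbb Rb$, then $j^\ell(\beta)\to0<j_0$.*

The next two theorems concern

$$y_t=y_{xx}\ \text{ in }(0,T)\times(0,1),\qquad-y_x(t,0)=u(t),\qquad y(t,1)=0.\tag{2.3}$$

Here $H=L^2(0,1)$, $V=\{\varphi\in H^1(0,1):\varphi(1)=0\}$, $\|\varphi\|_V=\|\varphi'\|_H$ and $\langle b,\varphi\rangle=\varphi(0)$.

**Theorem 2.3.** *Consider (2.3) with $X=V$, and let $\kappa=2/(3\pi^2)$.*

(i) *If $\liminf\ell/\Lambda^2>\kappa$, then OS-POD is consistent for all data.*

(ii) *There is a nonempty open set of data on which OS-POD breaks down whenever $\limsup\ell/\Lambda^2<\kappa$. For such $\ell$ we also have $j^\ell(\beta)\to0<j_0$ for $z=0$ and every $y_0\ne0$.*

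**Theorem 2.4.** *Consider (2.3) with $X=H$.*

(i) *If $\ell\ge9\Lambda^2$, then OS-POD is consistent for all data.*

(ii) *There are smooth data for which OS-POD breaks down whenever $2\le\ell\le\Lambda^2/(62\pi)^2$. If in addition $\liminf\ell/\Lambda^2>0$, then there is $c>0$ such that every asymptotic solution satisfies*
$$\sum_{i>\ell}\lambda_i[u_\beta]\Big/\sum_{i\ge1}\lambda_i[u_\beta]=O(\beta^c).$$

## 3. COUNTEREXAMPLES

### 3.1. Strategy

Call a family of controls $v_\beta$ *invisible* if
$$\sup_W\|\mathcal S^Wv_\beta\|+\sqrt\beta\,\|v_\beta\|\to0,$$
where $W$ runs through $V$ and its finite-dimensional subspaces. Let $u^\circ$ be a control and $W_*$ a finite-dimensional space. Call $(u^\circ,W_*)$ *attainable* if there are feasible pairs $(u^\circ+v_\beta,W_\beta)$ with $v_\beta$ invisible and $Q_{W_\beta}\to Q_{W_*}$ strongly. Proposition 2.1(b) then gives

$$\limsup j^\ell(\beta)\le\tfrac12\|\zeta-z\|^2,\qquad\zeta=y^{W_*}[u^\circ].\tag{3.1}$$

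The following two propositions show that the optimizer can make a model with order $\Lambda^2$ modes behave like a model with one.

**Proposition 3.1.** *Consider (2.3) with $X=V$ and $\limsup\ell/\Lambda^2<\kappa$. Let $y_0$ and $u^\circ$ be arbitrary. Fix $k\ge0$ with $k\le\ell$ and $\lambda_k[u^\circ]>\lambda_{k+1}[u^\circ]$, where $\lambda_0=\infty$. If $W_*$ is spanned by the first $k$ POD modes of $y[u^\circ]$, then $(u^\circ,W_*)$ is attainable.*

We complexify spaces when needed and put $g_s=(s+\mathcal A)^{-1}b$. For (2.3),
$$g_s(x)=\frac{\sinh(\sqrt s(1-x))}{\sqrt s\cosh\sqrt s}.$$

**Proposition 3.2.** *Consider (2.3) with $X=H$ and $2\le\ell\le\Lambda^2/(62\pi)^2$. Fix $s\notin\mathbb R$ with $\operatorname{Re}s>0$, and $c\in\mathbb C\setminus\{0\}$. Put*
$$y_0=\operatorname{Re}(cg_s),\qquad u^\circ=\operatorname{Re}(ce^{st}),\qquad\varphi_*=\operatorname{Im}(g_s/g_s(0)).$$
*Let $\mathcal R^\circ$ be the operator $\mathcal R$ of $y[u^\circ]=\operatorname{Re}(ce^{st}g_s)$, and let $W_*=\operatorname{span}\{\mathcal R^\circ\varphi_*\}$. Then $(u^\circ,W_*)$ is attainable.*

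For (2.3) we also show in the Appendix that there is $K\ge1$ with

$$\|\mathcal S^Wu\|\le K\|\mathcal Su\|\quad\text{for all }u\text{ and }W.\tag{3.2}$$

Let $P_{\mathcal Z}$ be the orthogonal projection onto $\mathcal Z$.

**Lemma 3.3.** *For (2.3), OS-POD breaks down if some attainable pair satisfies*

$$\|\zeta-z\|+K\|P_{\mathcal Z}z\|+(K+1)\|y_0\|_H<\|z\|.\tag{3.3}$$

*Proof.* Put $r=K\|P_{\mathcal Z}z\|+(K+1)\|y_0\|_H$. The point of $y[0]+\mathcal Z$ nearest to $z$ is $y^*=y[0]+P_{\mathcal Z}(z-y[0])$, and $\|y^*\|\le r$. By (3.1),
$$j_0\ge\tfrac12(\|z\|-r)^2>\limsup j^\ell(\beta).$$
Suppose that an asymptotic solution has $J(y[u_\beta],u_\beta)\to j_0$ along a sequence. Then $y[u_\beta]\to y^*$, and (3.2) gives
$$\limsup\|y^{W_\beta}[u_\beta]\|\le\|y_0\|_H+K\|y^*-y[0]\|\le r.$$
Its reduced cost is therefore at least $\frac12(\|z\|-r)^2-o(1)$, a contradiction. $\square$

To choose the target, take $\theta\in C_c^\infty(0,T)$ and $\varphi\in C_c^\infty(0,1)$, and set

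$$q=-\theta'\varphi-\theta\varphi'',\qquad\text{normalized so that }\|q\|=1.\tag{3.4}$$

By (2.1), $q$ is orthogonal to the range of $\mathcal S^W$ whenever $\varphi\in W$. In particular $q\perp\mathcal Z$. As $\tau\to\infty$ we have $\|\tau q\|-\|\zeta-\tau q\|\to\langle\zeta,q\rangle$. Hence (3.3) holds for $z=\tau q$ and large $\tau$, provided that

$$\langle\zeta,q\rangle>(K+1)\|y_0\|_H.\tag{3.5}$$

Suppose that $\zeta=\alpha(t)w(x)$, where $w\neq0$ and $\alpha'$ is not a constant multiple of $\alpha$. Then some $q$ of the form (3.4) has $\langle\zeta,q\rangle>0$. Indeed, if $\langle w,\varphi\rangle_H\ne0$, then $\alpha'\langle w,\varphi\rangle_H-\alpha\langle w,\varphi''\rangle_H$ does not vanish identically.

### 3.2. Examples

**Example 1** ($X=V$). Take $y_0=0$ and $u^\circ=1$. The operator $\mathcal Y^*\mathcal Y$ has the positive kernel
$$\sum_k\frac2{\mu_k}(1-e^{-\mu_kt})(1-e^{-\mu_kt'}).$$
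By the Perron–Jentzsch theorem its largest eigenvalue is simple and has a positive eigenfunction. Since $y(t,0)>0$ for $t>0$, the first POD mode can be chosen with $\psi_1(0)>0$.

Apply Proposition 3.1 with $k=1$. It gives $\zeta=c(1-e^{-\gamma t})\psi_1$ with $c,\gamma>0$. Thus (3.5) holds for some $q$, and (3.3) holds for $z=\tau q$ with $\tau$ large.

The first eigenvalue stays simple under small changes of $y_0$, and $\psi_1$ and $\zeta$ depend continuously on $y_0$. Hence (3.3) holds on a neighbourhood of $(0,\tau q)$, which does not depend on $\ell$.

For the data $(0,\tau q)$ the optimal control is $u=0$ for every $\beta$. Every fixed Galerkin space containing $\varphi$ finds it exactly. Below the threshold, OS-POD returns a control that is worse by a fixed amount.

**Example 2** ($X=H$). In Proposition 3.2 take $s=\nu(1+i)$ and $c=c_0\sqrt s\,e^{-sT}$, with $|c_0|=1$ and a large constant $\nu$ independent of $\beta$. Then $\|y_0\|_H=O(e^{-\nu T})$.

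Use the variables $\tilde x=\sqrt\nu\,x$ and $\tilde t=\nu(t-T)$, and put $k=\sqrt{1+i}$. As $\nu\to\infty$,
$$\sqrt s\,g_s\to e^{-k\tilde x},\qquad\varphi_*\to\operatorname{Im}e^{-k\tilde x}\qquad\text{in }H^1(0,\infty),$$
after extension by zero. So the generator $w=\nu^{3/2}\mathcal R^\circ\varphi_*$ of $W_*$ converges in $H^1(0,\infty)$ to some $w_\infty$. Put $m=\int_0^\infty e^{-k\tilde x}\operatorname{Im}e^{-k\tilde x}d\tilde x$. Then
$$w_\infty(0)=\int_{-\infty}^0\operatorname{Re}(c_0e^{(1+i)\tilde t})\operatorname{Re}(c_0me^{(1+i)\tilde t})\,d\tilde t=\frac14\operatorname{Re}\Big(m+\frac{c_0^2m}{1+i}\Big).$$
Since $\operatorname{Im}m>0$, we can fix $c_0$ with $w_\infty(0)\ne0$.

Write $\zeta=\alpha w$. With norms in $L^2(0,\infty)$, equation (2.1) becomes
$$\|w\|^2\alpha'+\|w'\|^2\alpha=w(0)\operatorname{Re}(c_0ke^{(1+i)\tilde t}),\qquad\alpha(-\nu T)=O(e^{-\nu T}).$$
Hence $\alpha\to\operatorname{Re}(c_1e^{(1+i)\tilde t})$ uniformly on $[-1,0]$, with $c_1\ne0$. This limit is not a real exponential. So the limit of $\zeta$ has positive inner product with a function of the form (3.4) supported in $(-1,0)\times(0,1)$.

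Returning to $(t,x)$ and normalizing gives $q$ with $\langle\zeta,q\rangle\ge c_2\nu^{-3/4}$, where $c_2>0$ does not depend on $\nu$. Thus (3.5) holds for large $\nu$, and OS-POD breaks down for $z=\tau q$ with $\tau$ large.

## APPENDIX

Constants may depend on $T$, $\mathcal A$, $b$, the data and fixed auxiliary parameters, but not on $\beta$, $u$ or $W$. Fix a real $\chi\in C_c^\infty(0,T)$ with $\|\chi\|=1$. Let $g_s^W$ be the Galerkin approximation of $g_s$ in $W$. Let $\sigma_n(y)$ be the $n$th singular value of the snapshot operator of $y$ for $X=V$.

**Lemma A.1.** *For $\operatorname{Re}s\ge0$, $s\ne0$, real $|\omega|\ge1$ and $Y\in\{H,V\}$,*

$$\|g_s^W\|_H^2\le2\big(\|g_s\|_H^2+|s|^{-1}\|g_s\|_V^2\big),\tag{A.1}$$

$$\|\mathcal S^W(\chi e^{i\omega t})-\chi e^{i\omega t}g^W_{i\omega}\|_{L^2(Y)}\le C|\omega|^{-1}\|g_{i\omega}^W\|_Y.\tag{A.2}$$

*Proof.* Use the norm $(|s|\|\cdot\|_H^2+\|\cdot\|_V^2)^{1/2}$. The form $s\langle\cdot,\cdot\rangle_H+\langle\cdot,\cdot\rangle_V$ has bound $1$, and its modulus on the diagonal is at least $2^{-1/2}$ times the squared norm. Galerkin orthogonality gives (A.1).

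Let $\mathcal A_W$ be the Galerkin operator and $f=(i\omega+\mathcal A_W)^{-1}g^W_{i\omega}$, so that $\|f\|_Y\le\|g^W_{i\omega}\|_Y/|\omega|$. The difference in (A.2) equals $-\chi'e^{i\omega t}f+r$, where $r'+\mathcal A_Wr=\chi''e^{i\omega t}f$ and $r(0)=0$. Since the semigroup is contractive in $Y$, (A.2) follows. $\square$

Put $M(u)=1+\|y[u]\|+\sqrt\beta\|u\|$. Let $d_Y(n)$ be the least distance in $L^2(Y)$ from $y[u]$ to a function with values in a subspace of dimension at most $n$. By the optimality of POD, $d_X(\ell)^2=\sum_{i>\ell}\lambda_i[u]$.

**Lemma A.2.** *OS-POD is consistent if, uniformly in $u$,*

* *for $X=V$: $d_V(\ell)=o(1)M(u)$;*
* *for $X=H$: $\|(I-E_m)y[u]\|_{L^2(V)}+\sqrt{\mu_m}\,d_H(\ell)=o(1)M(u)$ for some $m=m(\beta)$.*

*Proof.* For feasible $(u,W)$, each left-hand side bounds $\|(I-Q_W)y[u]\|_{L^2(V)}$. This is clear for $X=V$.

For $X=H$, let $P$ be the $H$-orthogonal projection onto $W$. The singular value decomposition gives $P\mathcal Y=\mathcal Y\Pi$ with an orthogonal projection $\Pi$ in $L^2(0,T)$. In Hilbert–Schmidt norms,
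$$\|(I-Q_W)y\|_{L^2(V)}\le\|\mathcal Y(I-\Pi)\|_{HS,V}\le\|(I-E_m)\mathcal Y\|_{HS,V}+\sqrt{\mu_m}\,\|\mathcal Y(I-\Pi)\|_{HS,H},$$
which is the asserted bound.

Proposition 2.1(a) now gives
$$1+\sqrt{2J(y^W[u],u)}=(1+o(1))\big(1+\sqrt{2J(y[u],u)}\big)$$
uniformly over feasible pairs. Every $u$ belongs to such a pair, so consistency follows. $\square$

Identity (2.2) with $W=V$ implies

$$\|U\|\le C\|\mathcal Su\|,\qquad U(t)=\int_0^tu.\tag{A.3}$$

**Lemma A.3.** *Let $X=V$, and suppose that some invisible family has $\sigma_\ell(\mathcal Sv_\beta)\to\infty$. Then every pair $(u^\circ,W_*)$ chosen as in Proposition 3.1 is attainable. This holds for general $\mathcal A$ and $b$.*

*Proof.* When $\ell=k$ no perturbation is needed, so let $\ell>k$. Fix
$$\lambda_{k+1}[u^\circ]<\tau_1<\tau<\tau_2<\lambda_k[u^\circ].$$
We have $\lambda_\ell[u^\circ]<\tau$ and $\lambda_\ell[u^\circ+v_\beta]\to\infty$. By continuity we may multiply $v_\beta$ by a factor in $(0,1)$ so that $\lambda_\ell[u^\circ+v_\beta]=\tau$. The family remains invisible.

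Let $\mathcal Y_\beta$ and $\mathcal Y^\circ$ be the snapshot operators for $u^\circ+v_\beta$ and $u^\circ$. For $\varphi\in D(\mathcal A)$,
$$(\mathcal Y_\beta-\mathcal Y^\circ)^*\varphi=\langle\mathcal Sv_\beta,\mathcal A\varphi\rangle_H\to0\quad\text{in }L^2(0,T).$$
For $\phi\in C_c^\infty(0,T)$, the state equation and (A.3) give
$$\mathcal A(\mathcal Y_\beta-\mathcal Y^\circ)\phi=\int_0^T\phi'\,\mathcal Sv_\beta\,dt+b\int_0^T\phi v_\beta\,dt\to0\quad\text{in }V^*.$$
Thus the selfadjoint operators $(\varphi,\phi)\mapsto(\mathcal Y_\beta\phi,\mathcal Y_\beta^*\varphi)$ on $V\times L^2(0,T)$ converge pointwise on a common core. This implies strong convergence of their spectral projections for bounded intervals whose endpoints are not eigenvalues of the limit [12, Thms. VIII.24, VIII.25].

Using the intervals $(-\sqrt{\tau_i},\sqrt{\tau_i})$, we find that $\mathbf 1_{[\tau_i,\infty)}(\mathcal Y_\beta\mathcal Y_\beta^*)\to Q_{W_*}$ strongly for $i=1,2$. For every feasible $W_\beta$, the projection $Q_{W_\beta}$ lies between these two projections. It therefore has the same strong limit. $\square$

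*Proof of Theorem 2.2.* (i) The function $\tilde y=y[u]-bU$ solves $\tilde y'+\mathcal A\tilde y=-U\mathcal Ab$ with $\tilde y(0)=y_0$. The energy estimate and (A.3) give
$$\|(I-E_m)y[u]\|_{L^2(V)}\le\|(I-E_m)y_0\|_H+2\|(I-E_m)b\|_V\|U\|\le\delta_mM(u),$$
where $\delta_m\to0$. Hence $d_H(\ell)\le d_V(\ell)\le\delta_\ell M(u)$. Apply Lemma A.2 with $m\to\infty$ so slowly that $\sqrt{\mu_m}\,\delta_\ell\to0$.

(ii) Let $b_k$ be the coefficients of $b$ in the eigenbasis. Since $b\notin V$,
$$\omega^2\|g_{i\omega}\|_V^2=\sum_k\frac{\omega^2\mu_kb_k^2}{\omega^2+\mu_k^2}\to\infty\quad\text{as }\omega\to\infty.$$
Also $\|g_{i\omega}\|_H^2\le\omega^{-2}\|E_mb\|_H^2+\mu_m^{-1}\|g_{i\omega}\|_V^2$ for every $m$. So $f_\omega=g_{i\omega}/\|g_{i\omega}\|_V$ tends to zero in $H$, and weakly in $V$.

Given $n$, put
$$v_n=4n\chi\sum_{j=1}^n\frac{\cos\omega_jt}{\|g_{i\omega_j}\|_V}.$$
One of $\operatorname{Re}f_{\omega_j}$ and $\operatorname{Im}f_{\omega_j}$ has $V$-norm at least $2^{-1/2}$. Choose $\omega_1,\dots,\omega_n$ successively large. Then these $n$ vectors are as nearly orthogonal as we wish, and the functions $\sqrt2\chi\cos\omega_jt$, $\sqrt2\chi\sin\omega_jt$ are as nearly orthonormal as we wish. By Lemma A.1 we can achieve
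$$\sigma_n(\mathcal Sv_n)\ge n,\qquad\sup_W\|\mathcal S^Wv_n\|\le1/n.$$
Let $\ell_0\to\infty$ so slowly that $\sqrt\beta\|v_{\ell_0}\|\to0$. Lemma A.3 with $k=0$ and (3.1) give $j^\ell(\beta)\to0$ for $z=0$.

If $y_0\notin\mathbb Rb$, choose $\varphi\in D(\mathcal A)$ with $\langle b,\varphi\rangle=0\ne\langle y_0,\varphi\rangle_H$. Then (2.2) with $W=V$ gives

$$\inf_u\|y[u]\|>0,\tag{A.4}$$

and so $j_0>0$. $\square$

*Remark.* For a linear equation, (H1) of [9] makes $\mathcal S:L^2(0,T)\to H^1(0,T;V)$ bounded. By (A.2),
$$\int_0^T\chi e^{-i\omega t}(\mathcal S(\chi e^{i\omega t}))'\,dt=i\omega g_{i\omega}+O(\|g_{i\omega}\|_V)\quad\text{in }V.$$
Hence $\omega\|g_{i\omega}\|_V$ is bounded, and $b\in V$, as stated in the Introduction.

From here on we consider (2.3), where $\mu_k=\pi^2(k-\frac12)^2$ and $b_k^2=2$. For $\operatorname{Re}s\ge0$ the eigenfunction expansion gives
$$\|g_s\|_H\le C|1+s|^{-3/4},\qquad\|g_s\|_V\le C|1+s|^{-1/4}.$$

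**Lemma A.4.** *Let $\beta\ge0$ and $Y\in\{H,V\}$. Let $\Phi$ be a $Y$-valued analytic function on $\operatorname{Re}s>0$ with $\|\Phi(s)\|_Y\le\delta(|1+s|^{-3/4}+\sqrt\beta)$. Then the causal operator with transfer function $\Phi$ satisfies*
$$\|\Phi(\partial_t)u\|_{L^2(Y)}\le C\delta\big(\|\mathcal Su\|+\sqrt\beta\|u\|\big).$$

*Proof.* With $k=\sqrt s$,
$$\Gamma(s):=\int_0^1g_s^2\,dx=\frac{\sinh2k-2k}{4k^3\cosh^2k}.$$
For $\operatorname{Re}s\ge0$ and $s\neq0$, write $2k=p+ip'$ with $|p'|\le p$. Then
$$|\sinh2k|^2-|2k|^2=(\sinh^2p-p^2)-(p'^2-\sin^2p')>(p^4-p'^4)/3\ge0.$$
Also $\Gamma(0)=1/3$, and $\Gamma(s)\sim\frac12s^{-3/2}$ at infinity. Therefore $|\Gamma(s)|\ge c|1+s|^{-3/2}$.

It follows that the functionals $\Psi(s)f=(1+s)^{-3/4}\Gamma(s)^{-1}\int_0^1fg_s\,dx$ on $H$ are analytic and uniformly bounded. Extend $u$ by zero. In terms of Laplace transforms,
$$\Phi\hat u=\frac{\Phi}{(1+s)^{-3/4}+\sqrt\beta}\Big(\Psi\,\widehat{\mathcal Su}+\sqrt\beta\,\hat u\Big).$$
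The fraction is bounded by $\sqrt2\,\delta$. Bounded analytic multipliers are causal, so Plancherel's theorem gives the estimate on $(0,T)$. $\square$

By (A.1) for $|s|\ge1$, and by $\|g_s^W\|_V\le\|b\|_{V^*}$ otherwise, we have $\|g_s^W\|_H\le C|1+s|^{-3/4}$. Lemma A.4 with $\Phi=g_s^W$ and $\beta=0$ proves (3.2).

The constant $\kappa$ comes from the two functions
$$F(\xi)=\min\{\xi,\Lambda-\xi/2\},\qquad G(t)=\ln\coth(t/2).$$
The function $F$ is 1-Lipschitz, $G$ is decreasing, and
$$\int_{\mathbb R}F_+=\tfrac23\Lambda^2,\qquad\int_0^\infty G=\frac{\pi^2}4.$$

*Proof of Theorem 2.3(i).* For distinct poles $p_j=e^{\xi_j}$, $1\le j\le n$, put $B(s)=\prod_j\frac{s-p_j}{s+p_j}$. Since $B(s)B(-s)=1$, partial fractions in $\mu$ give

$$\frac1{s+\mu}-\frac{B(s)B(\mu)}{s+\mu}=\sum_j\frac{c_j(s)}{p_j+\mu}.\tag{A.5}$$

Thus $\mathcal Su-\Phi(\partial_t)u$ takes values in $\operatorname{span}\{g_{p_j}\}$, where $\Phi(s)=B(s)B(\mathcal A)g_s$. For $\operatorname{Re}s\ge0$ and $\mu\ge1$ we have $|B(s)|\le1$ and
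$$|s+\mu|^2(|1+s|^{-3/2}+\beta)\ge\tfrac12\max\{\mu^{1/2},\beta\mu^2\}.$$
Lemma A.4 therefore yields

$$\|\Phi(\partial_t)u\|_{L^2(V)}^2\le CM(u)^2\sum_k\mu_k^{-1/2}B(\mu_k)^2e^{F(\ln\mu_k)}.\tag{A.6}$$

The same bound holds in $L^2(H)$ with $\mu_k^{-3/2}$ in place of $\mu_k^{-1/2}$.

Suppose that the $\xi_j$ cover $[\xi-\sqrt\Lambda,\xi+\sqrt\Lambda]$ with gaps at most $h=o(1)$. Then

$$-\ln B(e^\xi)^2=2\sum_jG(|\xi-\xi_j|)\ge\frac4h\int_h^{\sqrt\Lambda}G=(1-o(1))\frac{\pi^2}h.\tag{A.7}$$

Fix $\eta>0$ and cover $[-2\sqrt\Lambda,(2+2\eta)\Lambda+2\sqrt\Lambda]$ by the recursion
$$\xi_{j+1}=\xi_j+\frac{\pi^2}{F_+(\xi_j)+2\eta\Lambda}.$$
This takes $n=(\kappa+O(\eta)+o(1))\Lambda^2$ points. For small $\beta$, (A.7) gives $B(e^\xi)^2\le\beta^\eta e^{-F(\xi)}$ on $[0,(2+2\eta)\Lambda]$. The sum in (A.6) is thus at most
$$\beta^\eta\sum_{\mu_k\le\beta^{-2-2\eta}}\mu_k^{-1/2}+\beta^{-1}\sum_{\mu_k>\beta^{-2-2\eta}}\mu_k^{-1}\le C\Lambda\beta^\eta.$$
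A further $\lceil\Lambda\rceil$ eigenvectors of $\mathcal A$ approximate the fixed function $y[0]$ up to $o(1)$ in $L^2(V)$. For small $\eta$ the total dimension is at most $\ell$, and Lemma A.2 applies. $\square$

*Proof of Theorem 2.4(i).* Fix $0<\varepsilon\le1$. Take $\xi_j$ equally spaced with gap $1/(\varepsilon\Lambda)$ on $[-2\sqrt\Lambda,4\Lambda+2\sqrt\Lambda]$. Then $n=(4\varepsilon+o(1))\Lambda^2$, and (A.7) gives $B^2\le\beta^{5\varepsilon}$ on $[1,\beta^{-4}]$. The sum in the $L^2(H)$ version of (A.6) is $O(\Lambda\beta^{5\varepsilon}+\beta^5)$.

By (A.5) and Plancherel's theorem, the span of the vectors $(p_j+\mathcal A)^{-1}y_0$ approximates $y[0]$ in $L^2(H)$ with error at most
$$\sup_k|B(\mu_k)|\mu_k^{-1/2}\|y_0\|_H\le\beta^{2\varepsilon}\|y_0\|_H.$$
Combining the two spaces gives

$$d_H(\ell)\le C\beta^{2\varepsilon}M(u)\qquad\text{for }\ell\ge9\varepsilon\Lambda^2.\tag{A.8}$$

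Now take $\varepsilon=1$ and $m=\lceil\beta^{-3/2}\rceil$. Then $\sqrt{\mu_m}\,d_H(\ell)\le C\beta^{1/2}M(u)$. Since $\|(I-E_m)b\|_{V^*}^2\le C/m$, the energy estimate gives
$$\|(I-E_m)y[u]\|_{L^2(V)}\le\|(I-E_m)y_0\|_H+C\beta^{3/4}\|u\|=o(1)M(u).$$
Lemma A.2 applies. $\square$

We next construct the oscillating controls. Call a quantity *negligible* if it is $O(\beta^p)$ for every $p$. Let $N=O(\Lambda^2)$ and $0<a_j\le1$. Let $\xi_1<\dots<\xi_N$ lie in $[c\Lambda,C\Lambda]$ with gaps at least $c/\Lambda$. Put
$$\omega_{\pm j}=\pm e^{\xi_j},\qquad a_{-j}=a_j,\qquad\Delta_{\pm j}=2^{-1/2}\exp\Big(-\sum_{1\le n\le N,\ n\ne j}G(|\xi_n-\xi_j|/2)\Big).$$
With $j$ now running through $\pm1,\dots,\pm N$, define
$$k_j=\sqrt{i\omega_j},\qquad c_j=(2\operatorname{Re}k_j)^{1/2}k_j,\qquad h_j=c_jg_{i\omega_j},\qquad\theta_j=\chi e^{i\omega_jt},$$
$$v=\sum_ja_jc_j\theta_j,\qquad d=\sum_ja_j\theta_jh_j,\qquad r=\mathcal Sv-d.$$
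The functions $v$, $d$ and $r$ are real. We have $\|h_j\|_H\le C$ and $\|h_j\|_V\le C|\omega_j|^{1/2}$. Together with Lemma A.1 this gives

$$\sup_W\|\mathcal S^Wv\|\le C\sum a_j,\qquad\|v\|\le C\sum a_j|\omega_j|^{3/4},\tag{A.9}$$

$$\|r\|\le C\sum a_j|\omega_j|^{-1},\qquad\|r\|_{L^2(V)}\le C\sum a_j|\omega_j|^{-1/2}.\tag{A.10}$$

Repeated integration by parts shows that the Gram matrix of the $\theta_j$ differs negligibly from the identity. Likewise $\int_0^T\theta_j\phi\,dt$ is negligible for each fixed smooth $\phi$.

Points that form an $h$-separated set together with $\xi_j$ contribute at most

$$2\sum_{n\ge1}G(nh/2)\le\pi^2/h\tag{A.11}$$

to the sum defining $\Delta_j$. In particular $\Delta_j\ge\beta^C$.

**Lemma A.5.** *For small $\beta$, all $j$ and all complex $\gamma_n$,*

$$\Big\|\sum_n\gamma_nh_n\Big\|_H\ge\tfrac12\Delta_j|\gamma_j|,\qquad\Big\|\sum_n\gamma_nh_n\Big\|_V\ge\tfrac12\Delta_j|\omega_j|^{1/2}|\gamma_j|.\tag{A.12}$$

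*Moreover $h_j$ is negligible in $L^2(\frac12,1)$, and for $\varphi\in C^1[0,1]$,*

$$|\langle\varphi,h_j\rangle_H|=2^{1/4}|\omega_j|^{-1/4}|\varphi(0)|+O(|\omega_j|^{-3/4}\|\varphi\|_{C^1}).\tag{A.13}$$

*Proof.* Extended by zero, $h_j$ differs negligibly in $H^1(0,\infty)$ from $f_j=(2\operatorname{Re}k_j)^{1/2}e^{-k_jx}$. This gives the last two assertions.

By the Cauchy determinant formula used in Müntz's theorem (see [4]), the distance in $L^2(0,\infty)$ from $f_j$ to the span of the other $f_n$ is
$$\prod_{n\ne j}\frac{|k_j-k_n|}{|k_j+\bar k_n|}.$$
All $k_n$ have argument $\pm\pi/4$. The index $-j$ contributes $2^{-1/2}$. Every other pair $\pm n$ contributes
$$\frac{\big||k_j|-|k_n|\big|}{|k_j|+|k_n|}=\tanh\frac{|\xi_{|j|}-\xi_{|n|}|}4.$$
So the distance equals $\Delta_j$. Since $f_n'=-k_nf_n$, this proves (A.12) for the $f_n$ without the factor $\frac12$. The negligible errors can be absorbed because $\Delta_n\ge\beta^C$ for all $n$. $\square$

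*Proof of Proposition 3.1.* Fix a small $\eta>0$. We have $F\ge4\eta\Lambda$ on $[4\eta\Lambda,(2-8\eta)\Lambda]$. Fill this interval, starting at its left end, by
$$\xi_{j+1}=\xi_j+\frac{2\pi^2}{F(\xi_j)-3\eta\Lambda},\qquad\text{and put}\quad a_j^2=\beta^\eta e^{F(\xi_j)-\xi_j}.$$
Then $2N=(\kappa-O(\eta)+o(1))\Lambda^2\ge\ell$ if $\eta$ is small. Since $a_j^2\le\beta^\eta$ and $\beta a_j^2\omega_j^{3/2}\le\beta^\eta$, the control $v$ is invisible by (A.9). By (A.10), $r\to0$ in $L^2(V)$.

The points within $\sqrt\Lambda$ of $\xi_j$ are separated by at least $2\pi^2/(F(\xi_j)-3\eta\Lambda+\sqrt\Lambda)$. The remaining points contribute at most $NG(\sqrt\Lambda/2)=o(1)$ to the sum in $\Delta_j$. By (A.11),
$$a_j^2\omega_j\Delta_j^2\ge c\,e^{2\eta\Lambda-\sqrt\Lambda}.$$
Near-orthonormality of the $\theta_j$ and (A.12) now give
$$\sigma_\ell(\mathcal Sv)\ge\sigma_{2N}(d)-o(1)\ge cN^{-1/2}e^{\eta\Lambda-\sqrt\Lambda/2}-o(1)\to\infty.$$
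Lemma A.3 completes the proof. $\square$

*Proof of Proposition 3.2.* Since $g_s''=sg_s$ and $s\notin\mathbb R$, the space $W^\circ=\operatorname{span}\{\operatorname{Re}g_s,\operatorname{Im}g_s\}$ has dimension two. It consists of analytic functions and is the range of $\mathcal R^\circ$, which is invertible on it. Its elements vanishing at $0$ are the multiples of $\varphi_*$.

Put $\rho=\beta^{-1/124}$. In this proof $\lesssim$ hides constants and powers of $\Lambda$. Choose
$$\omega_1=\rho^{72},\qquad a_1=\rho^{-8},\qquad a_j=\rho^{-6}\quad(2\le j\le N).$$
Let $\xi_2,\dots,\xi_N$ fill $[88\ln\rho,90\ln\rho]$ from its left end with gap $\pi^2/\ln\rho$. Then
$$2(N-1)\ge4\pi^{-2}\ln^2\rho=\Lambda^2/(62\pi)^2\ge\ell,$$
and $\Delta_j\ge2^{-1/2}\rho^{-1}$ by (A.11). The control $v$ is invisible by (A.9), since $\sum a_j\lesssim\rho^{-6}$ and $\sqrt\beta\|v\|\lesssim\rho^{-1/2}$.

*Step 1: the operator $\mathcal R$.* We have $y[u^\circ+v]=y[u^\circ]+d+r$ with
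$$\|d\|\lesssim\rho^{-6},\quad\|d\|_{L^2(V)}\lesssim\rho^{39},\quad\|r\|\lesssim\rho^{-80},\quad\|r\|_{L^2(V)}\lesssim\rho^{-44}.$$
The cross terms between $y[u^\circ]$ and $d$, and those between different frequencies, are negligible. Hence
$$\mathcal R=\mathcal R^\circ+\mathcal D+\mathcal E,\qquad\mathcal D=\sum_ja_j^2\langle\cdot,h_j\rangle_Hh_j,$$
where
$$\|\mathcal E\|_{H\to H}\lesssim\rho^{-80},\qquad\|\mathcal E\|_{H\to V}\lesssim\rho^{-41},\qquad\|\mathcal R\|_{H\to V}\lesssim\rho^{33}.$$
Apply (A.12) to the indices $|j|\ge2$, and use $\mathcal R^\circ\ge0$ and $\operatorname{rank}\mathcal R^\circ=2$. The eigenvalues of $\mathcal R$ then satisfy
$$\lambda_\ell\gtrsim\rho^{-14},\qquad\lambda_{\ell+1}\le\lambda_3\lesssim\rho^{-12}.$$
By (A.13),

$$\|(\mathcal R-\mathcal R^\circ)\varphi\|_H\lesssim\rho^{-34}\|\varphi\|_H\qquad(\varphi\in W^\circ).\tag{A.14}$$

Let $(u^\circ+v,W_\beta)$ be feasible, and let $P$ be the $H$-orthogonal projection onto $W_\beta$. It commutes with $\mathcal R$, so
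$$(I-P)\mathcal R^\circ\varphi=\mathcal R(I-P)\varphi-(I-P)(\mathcal R-\mathcal R^\circ)\varphi.$$
The norm $\delta$ of $(I-P):W^\circ\to H$ therefore satisfies $\delta\lesssim\lambda_{\ell+1}\delta+\rho^{-34}$. Thus

$$\delta\lesssim\rho^{-34}.\tag{A.15}$$

*Step 2: $W_\beta$ approximates $W_*$ in $V$.* We have $\mathcal RP\varphi_*\in W_\beta$ and
$$\mathcal RP\varphi_*-\mathcal R^\circ\varphi_*=(\mathcal D+\mathcal E)\varphi_*-\mathcal R(I-P)\varphi_*.$$
Since $\varphi_*(0)=0$, (A.13) gives $\|\mathcal D\varphi_*\|_V\le C\sum a_j^2|\omega_j|^{-1/4}\to0$. The last term has $V$-norm $\lesssim\rho^{33-34}$. Hence $\mathcal RP\varphi_*\to\mathcal R^\circ\varphi_*$ in $V$.

*Step 3: elements of $W_\beta$ that are bounded in $V$ approach $W_*$.* Let $w\in W_\beta$ with $\|w\|_V\le1$. Write $w=\mathcal Rf$ with $f\in W_\beta$, so that $\|f\|_H\lesssim\rho^{14}$. Then
$$w=w^\circ+\sum_j\gamma_jh_j+\mathcal Ef,\qquad w^\circ=\mathcal R^\circ f,\quad\gamma_j=a_j^2\langle f,h_j\rangle_H,$$
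with $\|\mathcal Ef\|_V\lesssim\rho^{-27}$ and $\|\mathcal Ef\|_H\lesssim\rho^{-66}$.

The sum is negligible on $(\frac12,1)$, and the $L^2(\frac12,1)$ norm is a norm on $W^\circ$. So $\|w^\circ\|_V\le C$, and hence $\|\sum\gamma_jh_j\|_V\le C$. Now (A.12) gives $|\gamma_j|\lesssim\rho|\omega_j|^{-1/2}\le\rho^{-35}$. Consequently

$$\|w-w^\circ\|_H\lesssim\rho^{-35},\qquad|\langle f,h_1\rangle_H|\lesssim\rho^{-19}.\tag{A.16}$$

Write $w^\circ=\mathcal R^\circ\varphi$ with $\varphi\in W^\circ$ bounded. By (A.14) and (A.16), $\|\mathcal R(f-\varphi)\|_H\lesssim\rho^{-34}$. Applying $P$ and dividing by $\lambda_\ell$ gives $\|f-P\varphi\|_H\lesssim\rho^{-20}$. By (A.15), also $\|f-\varphi\|_H\lesssim\rho^{-20}$.

It follows that $|\langle\varphi,h_1\rangle_H|\lesssim\rho^{-19}$. Since $\omega_1^{-1/4}=\rho^{-18}$, (A.13) forces $|\varphi(0)|\lesssim\rho^{-1}$. Therefore $\operatorname{dist}_H(w,W_*)\lesssim\rho^{-1}$.

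*Step 4: convergence of the projections.* By Step 2, $Q_{W_\beta}\psi\to\psi$ for $\psi\in W_*$. Let $\psi$ be $V$-orthogonal to $W_*$. By Step 3, every weak cluster point of $Q_{W_\beta}\psi$ lies in $W_*$. Hence $\|Q_{W_\beta}\psi\|_V^2=\langle\psi,Q_{W_\beta}\psi\rangle_V\to0$. Thus $Q_{W_\beta}\to Q_{W_*}$ strongly. $\square$

*Proof of Theorem 2.3(ii).* Example 1 provides the open set. For $z=0$ use Proposition 3.1 with $k=0$, together with (3.1) and (A.4). The latter applies to every $y_0\ne0$, because $b\notin H$. $\square$

*Proof of Theorem 2.4(ii).* Example 2 provides the data. If $\liminf\ell/\Lambda^2>0$, then (A.8) holds for some $\varepsilon>0$. Along an asymptotic solution $\sqrt\beta\|u_\beta\|$ is bounded. Since $y_0\ne0$, (A.4) gives $M(u_\beta)\le C\|y[u_\beta]\|$. The neglected fraction of the eigenvalues is therefore $d_H(\ell)^2/\|y[u_\beta]\|^2=O(\beta^{4\varepsilon})$. $\square$
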